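\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}

\title{Prediction Without the Exponential Penalty:\\
Approximate MDL in the Universal Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Minimum Description Length (MDL) predictor forecasts with one model that
minimizes $\lambda L(\mathrm{model})+L(\mathrm{data}\mid\mathrm{model})$,
possibly only up to an additive slack $C$. Li, Mao, Teng and Yang proved that
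for $\lambda\ge1$ its cumulative expected squared error is
$O(\lambda2^{C/\lambda}/w_\mu)$, where $w_\mu$ is the prior weight of the true
environment. In universal induction this is exponential in the Kolmogorov
complexity $K(\mu)$. We show that for the classical objective, $\lambda=1$, the
error is $O(K(\mu)^2\log^2K(\mu))$ for every fixed slack. To our knowledge, no
subexponential bound was known even for exact minimization. For $\lambda>1$ we
reduce the exponent from $K(\mu)$ to $(1-1/\lambda)K(\mu)$, and we prove that it
cannot be reduced below $\frac{\lambda-1}{2\lambda-1}K(\mu)$. Hence $\lambda=1$
is the only regularization strength at which approximate MDL has a polynomial
guarantee. For arbitrary countable classes, we strengthen the bound of Li et al.\
to a bound on the $L^\lambda$ norm of the cumulative Hellinger loss.
\end{abstract}

\section{Introduction}

There are two classical ways to predict with a prior over models. One can
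average over the models, or one can select the model that compresses the past
best and use it alone. With the prior $2^{-K(\nu)}$ over all estimable measures,
averaging has cumulative expected squared error $O(K(\mu))$ in the environment
$\mu$ \citep{solomonoff}. For selection, which is the Minimum Description Length
(MDL) method \citep{rissanen}, the known bound is $O(2^{K(\mu)})$ \citep{ph05}.

\citet{lmty} recently extended the second bound to inexact selection. Let
$\mathcal M$ be a countable class of measures on $\mathcal X^\infty$, where
$\mathcal X$ is finite, with positive weights satisfying $\sum_\nu w_\nu\le1$.
The score of a model $\nu$ on a history $x$ is
\[
L_\lambda(\nu;x):=\lambda\log w_\nu^{-1}+\log\nu(x)^{-1}.
\]
An \emph{additive-$C$ Approx-MDL predictor} $\rho$ selects a model $\nu_x$ whose
score is within $C$ of the minimum, and announces $\nu_x(\cdot\mid x)$. Its
error is
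\[
S_\infty(\mu,\rho):=\sum_{t\ge1}\E_\mu\sum_{a\in\mathcal X}
\bigl(\mu(a\mid X_{<t})-\nu_{X_{<t}}(a\mid X_{<t})\bigr)^2 .
\]
The main theorem of \citet[Theorem~1.1]{lmty} states that, for $\lambda\ge1$ and
$\mu\in\mathcal M$,
\begin{equation}\label{eq:old}
S_\infty(\mu,\rho)\le336\,\lambda\,2^{C/\lambda}w_\mu^{-1}.
\end{equation}

They also construct finite classes on which \eqref{eq:old} has the right order.
In these classes many equally plausible models fail one after another. The
universal class contains such families too. However, it also contains any
simpler model that can be computed from them, and such a model may displace the
whole family. This raises the question we study:
\begin{center}
\emph{In universal induction, does selecting a single model really cost
exponentially more than averaging?}
\end{center}

\subsection{Our contributions}

The answer is no when $\lambda=1$ and yes when $\lambda>1$. We state the upper
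bounds for the cumulative Hellinger loss
\[
H:=\sum_{t\ge1}\sum_{a\in\mathcal X}
\Bigl(\sqrt{\mu(a\mid X_{<t})}-\sqrt{\nu_{X_{<t}}(a\mid X_{<t})}\Bigr)^2,
\]
which satisfies $S_\infty(\mu,\rho)\le2\,\E_\mu H$. In the \emph{universal
setting}, $\mathcal X=\{0,1\}$, the class $\mathcal M$ consists of all estimable
measures, and $w_\nu=2^{-K(\nu)}$. Our main result improves \eqref{eq:old} in
this setting by an exponential factor, for every $\lambda\ge1$.

\begin{theorem}[Additive Approx-MDL in the universal class]\label{thm:main}
In the universal setting, let $\mu\in\mathcal M$, $C\ge0$ and
$B:=K(\mu)+C+2$. Every additive-$C$ Approx-MDL predictor satisfies the
following bounds.
\begin{enumerate}
\item[(i)] If $\lambda=1$, then
\[
\E_\mu H\le c\,2^C(C+1)^2\,B^2\log^2B .
\]
Moreover, for each integer $j\ge1$, with probability at least $1-2^{-j}$,
\[
H\le c\,2^C(C+1)^2\,j\,(B+j)^2\log^2(B+j).
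\]
\item[(ii)] If $\lambda>1$, then
\[
\E_\mu H\le c_\lambda\,2^{C/\lambda}B^6\,2^{(1-1/\lambda)K(\mu)} .
\]
\end{enumerate}
The constant $c$ depends only on the reference machine, and $c_\lambda$ only on
the machine and $\lambda$.
\end{theorem}

For arbitrary classes the factor $w_\mu^{-1}$ has to stay. There we strengthen
\eqref{eq:old} in its loss function, its moment and its constant.

\begin{theorem}[Moment bound for arbitrary classes]\label{thm:general}
For every countable weighted class $\mathcal M$, every $\mu\in\mathcal M$,
$\lambda\ge1$ and $C\ge0$, each additive-$C$ Approx-MDL predictor satisfies
\[
\bigl(\E_\mu H^\lambda\bigr)^{1/\lambda}
\le4\lambda\,2^{C/\lambda}(w_\mu^{-1}-1).
\]
In particular, \eqref{eq:old} holds with $8$ in place of $336$.
\end{theorem}

Two elementary examples limit further improvement.

\begin{proposition}[Limits of the positive bounds]\label{prop:sharp}
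(i) For every predictor $\rho$ and every $n$, some estimable $\mu$ has
$K(\mu)\le n+O(\log n)$ and $S_\infty(\mu,\rho)\ge n/2$.
(ii) If $\lambda'>\lambda\ge1$, then $\E_\mu H^{\lambda'}$ is unbounded over
finite classes, even with $C=0$ and $w_\mu=1/2$.
\end{proposition}

The exponential factor in Theorem~\ref{thm:main}(ii) cannot be removed.

\begin{theorem}[Exponential error when $\lambda>1$]\label{thm:lower}
In the universal setting, let $\lambda>1$ and
$0<\gamma<\frac{\lambda-1}{2\lambda-1}$. There are a constant $C$ and an
additive-$C$ Approx-MDL predictor $\rho$ such that
\[
S_\infty(\mu,\rho)\ge2^{\gamma K(\mu)}
\]
for infinitely many deterministic $\mu\in\mathcal M$. For a suitable reference
machine, the same holds for exact MDL, however ties are broken.
\end{theorem}

For every $0<\lambda<1$, \citet[Theorem~1.2]{lmty} give a finite $C$, an
estimable $\mu$ and an additive-$C$ predictor with $S_\infty(\mu,\rho)=\infty$.
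Combining this with Theorems~\ref{thm:main} and~\ref{thm:lower} gives a
characterization.

\begin{corollary}[The classical objective is the only polynomial one]
In the universal setting, let $\lambda>0$. The following holds if and only if
$\lambda=1$: for each $C\ge0$, one polynomial in $K(\mu)$ bounds
$S_\infty(\mu,\rho)$ for all $\mu\in\mathcal M$ and all additive-$C$ Approx-MDL
predictors $\rho$.
\end{corollary}

\begin{table}[htbp]
\centering
\caption{Worst-case error in the universal setting, with $k=K(\mu)$. Upper bounds
hold for every fixed slack, and lower bounds for some fixed slack.}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Regularization}&\textbf{\citet{lmty}}&\textbf{New upper bound}
&\textbf{Lower bound}\\
\midrule
$0<\lambda<1$&$+\infty$&&\\
$\lambda=1$&$O(2^k)$&$O(k^2\log^2k)$&$\Omega(k)$\\
$\lambda>1$&$O(2^k)$&$O(k^62^{(1-1/\lambda)k})$
&$2^{\gamma k}$ for $\gamma<\frac{\lambda-1}{2\lambda-1}$\\
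\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest results concern MDL prediction over countable classes.
\citet{ph05} prove the bound $21w_\mu^{-1}$ for exact selection at $\lambda=1$.
They allow semimeasures as models and also treat Hellinger loss. \citet{ph06}
obtain much smaller bounds for certain Bernoulli classes. \citet{milovanov}
proves the bound $O(K(\mu)2^{1.5K(\mu)})$ for exact universal MDL with
$\lambda=3$, working with rational-valued measures. He asks whether it can be
improved, and whether only polynomially many best explanations occur along a
sequence. In our conventions, Theorem~\ref{thm:main} lowers his exponent to
$2/3$, and the proof of Theorem~\ref{thm:lower} answers the second question
negatively for a suitable machine. Our proof of Theorem~\ref{thm:general} uses
the threshold decomposition and the first-crossing argument of \citet{lmty}. It
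combines them with the classical Hellinger supermartingale; see \citet{vovk} and
\citet{hm} for related uses.

A second line is algorithmic statistics. There, a string with many good models
has a simpler good model, which is described by its index in an enumeration
\citep{gtv,vv}. Our covering lemma adapts this principle to prediction. The
additional difficulty is that its overhead must be independent of the length of
the data and of the complexity of the selected models. The greedy charging in its
proof resembles the strategy of \citet{bk} for their weight-flow game, which
builds a semimeasure, whereas MDL needs individual total measures. Our lower
bound is a game argument of the kind common in this area, played on the
polynomial designs of \citet{nw}.

Finally, \citet{lt} study approximate averaging. For predictors within KL
divergence $\eta$ of the universal mixture, they prove the tight bound
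$O(K(\mu)+\eta2^{K(\mu)})$. By Theorem~\ref{thm:main}(i), a fixed slack in the
classical MDL score at each history carries no such exponential cost.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Sequence prediction and Hellinger loss.}
Logarithms are binary, except for $\ln$. We write $\ell(x)$ for the length of a
string, $x\prec\omega$ if $x$ is a prefix of $\omega$, and $P(x)$ for the
$P$-probability that $x\prec X$. Define
\[
h_x(P,Q):=\sum_a\bigl(\sqrt{P(a\mid x)}-\sqrt{Q(a\mid x)}\bigr)^2\in[0,2],
\]
with $h_x(P,Q):=0$ if $P(x)Q(x)=0$. We use three standard facts about this
quantity. Its square root is a metric on next-symbol distributions. It is at most
their KL divergence in nats. It is at least half their squared Euclidean distance.

Under $P$, the ratio $Q(X_{<t})/P(X_{<t})$ is a nonnegative supermartingale.
Ville's inequality says that a nonnegative supermartingale started at $y_0$ ever
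reaches $y$ with probability at most $y_0/y$.

\paragraph{Descriptions and Kolmogorov complexity.}
A reference machine provides a computably enumerable prefix-free set $D$ of
descriptions, and decodes each $p\in D$ into a monotone Turing machine. Let
$m_p(x)$ be the probability that the output of this machine on fair coin flips
begins with $x$. Call $p$ \emph{total} if $m_p$ is a probability measure on
$\{0,1\}^\infty$. The estimable measures are those obtained in this way, and
$K(\nu):=\min\{\ell(p):m_p=\nu\}$. As usual, the reference machine is
\emph{additively optimal}: any other such system shortens descriptions by at most
a constant. For integers and pairs of integers, $K$ is prefix complexity on a
fixed optimal prefix machine.

We use the following consequences of the Kraft--Chaitin theorem and the coding
theorem \citep[see][]{lv}.
\begin{enumerate}
\item[(F1)] If an algorithm lists monotone machines $T_i$ and integers $n_i$ with
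$\sum_i2^{-n_i}\le1$, then $K(\nu)\le n_i+O(1)$ whenever $T_i$ generates the
measure $\nu$.
\item[(F2)] The set $D$ has $O(2^{n-K(n)})$ elements of length $n$.
\end{enumerate}

Totality is undecidable, so our algorithms must handle all descriptions. Let
$m_p^\tau(x)$ be computable nonnegative rationals that increase to $m_p(x)$ as
$\tau\to\infty$. Define a probability measure $\bar m_p\ge m_p$ recursively by
$\bar m_p(x1):=m_p(x1)$ and $\bar m_p(x0):=\bar m_p(x)-m_p(x1)$. It need not be
estimable. The computable interval
\[
I_p^\tau(x):=\Bigl[m_p^\tau(x),\;
1-\sum_{y\ne x,\ \ell(y)=\ell(x)}m_p^\tau(y)\Bigr]
\]
contains both $m_p(x)$ and $\bar m_p(x)$. If $p$ is total, then $\bar m_p=m_p$
and these intervals shrink to $m_p(x)$.

\paragraph{Selectors and two loss bounds.}
A selector is any map $x\mapsto\nu_x$ with
$L_\lambda(\nu_x;x)\le\min_\nu L_\lambda(\nu;x)+C$. It need not be computable.
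Comparing $\nu_x$ with $\mu$ gives
\begin{equation}\label{eq:admissible}
w_{\nu_x}^\lambda\nu_x(x)\ge2^{-C}w_\mu^\lambda\mu(x).
\end{equation}
So $\nu_x(x)>0$ whenever $\mu(x)>0$, and $H=\sum_{x\prec X}h_x(\mu,\nu_x)$. The
next two lemmas are proved in Appendix~\ref{app:upper}.

\begin{lemma}[Tail of the thresholded loss]\label{lem:tail}
Let $P,Q$ be probability measures and $b>0$. Let $Z$ be the sum of $h_x(P,Q)$
over all $x\prec X$ with $Q(x)\ge bP(x)$. For every $z\ge0$,
\[
P[Z>z]\le\min\bigl\{b^{-1},\ b^{-1}e^{1-z/2},\ b^{-1/2}e^{1-z/2}\bigr\}.
\]
\end{lemma}

\begin{lemma}[Localized Solomonoff bound]\label{lem:local}
Let $\nu,\xi$ be probability measures with $\xi\ge w\nu$, where
$w,\theta\in(0,1]$. Then
\[
\sum_x\nu(x)h_x(\nu,\xi)\le\ln\frac1w
\qquad\text{and}\qquad
\sum_{x:\,w\nu(x)\ge\theta\xi(x)}\nu(x)h_x(\nu,\xi)\le\ln\frac1\theta .
\]
\end{lemma}

\section{Improved prediction: MDL in the universal class}\label{sec:upper}

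The bound \eqref{eq:old} uses only the comparison \eqref{eq:admissible} with the
true environment. In the universal setting, a selected model must also compete
with every model that we can construct. The covering lemma below says that a
large loss always produces a successful competitor.

\begin{definition}[Improvable pair]
Let $c_U\ge1$ be an integer constant, fixed in the proof of
Lemma~\ref{lem:cover}, that depends only on the reference machines. A pair
$(\nu,x)$ is \emph{$(R,d)$-improvable} if some estimable $Q$ satisfies
\[
K(Q)\le R-d+c_U
\qquad\text{and}\qquad
L_1(Q;x)\le L_1(\nu;x)-d+c_U .
\]
\end{definition}

\begin{lemma}[Covering]\label{lem:cover}
Let $R\ge10$ and $d\ge1$ be integers, let $P$ be any probability measure, and let
$G$ be a set of strings. Suppose that each $x\in G$ is assigned an estimable
measure $\nu_x$ such that
\[
2^{-K(\nu_x)}\nu_x(x)\ge2^{-R}P(x)>0
\]
and $(\nu_x,x)$ is not $(R,d)$-improvable. Then
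\[
P\Bigl[\sum_{x\in G,\ x\prec X}h_x(P,\nu_x)>2^{d+K(R,d)+8}R^2\Bigr]\le\frac14 .
\]
\end{lemma}

\paragraph{Proof idea of Lemma~\ref{lem:cover}.}
A large loss has a finite certificate. It consists of a finitely described
measure $Q$ and a list of description--history pairs whose weighted likelihoods
are near $2^{-r}Q(x)$ and whose expected loss against $Q$ exceeds a threshold
$s$. We greedily enumerate certificates with disjoint lists. Each uses up about
$s2^{-r}$ of a common budget, which is $O(R)$ by Lemma~\ref{lem:local}. So we can
give each $Q$ a prior weight of about $2^{-r}s/R$. For large $s$, it then beats
every pair on its list.

\subsection{When \texorpdfstring{$\lambda=1$}{lambda = 1}: polynomial
cumulative error}

\paragraph{Proof idea of Theorem~\ref{thm:main}(i).}
Take $d=C+O(1)$, so that no selected pair is improvable, and let $R$ be a power
of two of order $B$. The covering lemma with $P=\mu$ bounds the median of $H$.
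Since $P$ is arbitrary, we may condition $\mu$ on having already suffered a large
loss and apply the lemma again. Each repetition halves the tail probability.

\subsection{When \texorpdfstring{$\lambda>1$}{lambda > 1}: a smaller exponent}

\paragraph{Proof idea of Theorem~\ref{thm:main}(ii).}
The competitor $Q$ may be more complex than the selected model, and it now pays
extra for this. Put $\kappa=(1-1/\lambda)K(\mu)+C/\lambda$. With $d=\kappa+O(1)$,
the competitor still beats selected models of complexity above $\kappa$. There
are at most $2^\kappa$ other models, and Lemma~\ref{lem:tail} handles them one at
a time. Appendix~\ref{app:upper} proves both parts.

\section{MDL with \texorpdfstring{$\lambda>1$}{lambda > 1} has no polynomial
guarantee}\label{sec:lower}

When $\lambda>1$, a model gains by spreading its mass over many sequences, since
a bit saved in its description is worth more than a bit of likelihood. We build
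many such models and make them fail in turn.

\paragraph{Proof idea of Theorem~\ref{thm:lower}.}
The models are the points of a finite plane. Each low-degree curve carries a
string, and a point spreads its mass over the strings of the curves through it.
We try the curves one at a time. On the current curve, the points leave a common
continuation at different times, so that each causes one error. A rival model may
beat them there. To be total, however, it must also commit to probabilities for
the strings of later curves, and we extend those strings in directions it
considers unlikely. A count shows that the rivals run out before the curves do.
Appendix~\ref{app:lower} gives the construction.

\section{Conclusion}

In the universal class, classical two-part MDL predicts with error polynomial in
$K(\mu)$, and a fixed optimization slack costs only a constant factor. Any weaker
penalty permits infinite error, and any stronger penalty permits exponential
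error. Two gaps remain open. At $\lambda=1$, the worst-case error lies between
$K(\mu)$ and $K(\mu)^2\log^2K(\mu)$ in order. For $\lambda>1$, the exponent lies
between $\frac{\lambda-1}{2\lambda-1}$ and $\frac{\lambda-1}{\lambda}$; the ratio
of these two values is below $2$ and tends to $1$ as $\lambda\downarrow1$.

\appendix
\section{Full proofs for the positive results}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $Y_t:=Q(X_{<t})/P(X_{<t})$ and $h_t:=h_{X_{<t}}(P,Q)$. Let $\tau$ be the
first $t$ with $Y_t\ge b$. The possible values of $X_{<\tau}$ form a prefix-free
set, so $\E_P[Y_\tau;\tau<\infty]\le1$. Hence
$P[Z>0]\le P[\tau<\infty]\le1/b$.

We have
\[
\E_P\bigl[\sqrt{Y_{t+1}}\mid X_{<t}\bigr]
=\sqrt{Y_t}\,(1-h_t/2)\le\sqrt{Y_t}\,e^{-h_t/2}.
\]
Thus, given $X_{<\tau}$, the process
$\sqrt{Y_t}\exp(\frac12\sum_{\tau\le i<t}h_i)$, $t\ge\tau$, is a nonnegative
supermartingale. If $Z>z$, then some $t\ge\tau$ has $Y_t\ge b$ and
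$\sum_{\tau\le i\le t}h_i>z$. Since $h_t\le2$, the process is at least
$\sqrt b\,e^{z/2-1}$ at that time. Ville's inequality gives
\[
P[Z>z]\le e^{1-z/2}\,\E_P\bigl[\sqrt{Y_\tau/b};\ \tau<\infty\bigr].
\]
The last expectation is at most $b^{-1}$ because $Y_\tau/b\ge1$. It is at most
$b^{-1/2}$ by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The first bound is Solomonoff's argument. By the chain rule for KL divergence,
for every $n$,
\[
\sum_{\ell(x)<n}\nu(x)h_x(\nu,\xi)
\le\sum_{\ell(x)=n}\nu(x)\ln\frac{\nu(x)}{\xi(x)}\le\ln\frac1w .
\]
For the second, consider the prefix-minimal strings $y$ with
$w\nu(y)\ge\theta\xi(y)>0$. For each such $y$ and every string $v$,
\[
\frac{\xi(yv)}{\xi(y)}\ge\frac{w\nu(yv)}{\xi(y)}
\ge\theta\,\frac{\nu(yv)}{\nu(y)} .
\]
Apply the first bound to the measures conditioned on $y$. It shows that $y$ and
its extensions contribute at most $\nu(y)\ln(1/\theta)$. These strings $y$ form a
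prefix-free set, so $\sum_y\nu(y)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
\emph{Step 1: certificates.}
Call a probability measure \emph{elementary} if, for some $n$, it gives rational
probabilities to the strings of length $n$ and continues with fair coin flips.
Let $\pi$ be any program of the prefix machine that prints a pair $(R,d)$ with
$R\ge10$ and $d\ge1$. Put
\[
s:=2^{d+\ell(\pi)+4}R .
\]
A \emph{certificate} for $\pi$ consists of an elementary measure $Q$, an integer
$r\in[-2,R]$, a finite set $F$ of strings, and, for each $x\in F$, a description
$p_x\in D$ and a rational $\eta_x>0$. These must satisfy:
\begin{enumerate}
\item[(C1)] for each $x\in F$,
\[
2^{-r-1}Q(x)<2^{-\ell(p_x)}\bar m_{p_x}(x)<2^{-r+1}Q(x)
\qquad\text{and}\qquad h_x(Q,\bar m_{p_x})>\eta_x;
\]
\item[(C2)] $\sum_{x\in F,\,x\prec\omega}\eta_x\le17Rs$ for every infinite
sequence $\omega$;
\item[(C3)] $\sum_{x\in F}Q(x)\eta_x>s$.
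\end{enumerate}
Conditions (C2) and (C3) are decidable. Condition (C1) at $x$ involves
$\bar m_{p_x}$ only through its values at $x0$ and $x1$, whose sum is its value
at $x$. Call the certificate \emph{verified} if, for some $\tau$, (C1) holds at
each $x\in F$ for all choices of these two values in
$I^\tau_{p_x}(x0)\times I^\tau_{p_x}(x1)$. For fixed $\tau$ this is a first-order
statement over the reals with rational coefficients, so it is decidable, and it
implies (C1). Hence the verified certificates can be enumerated. By continuity, a
certificate whose descriptions are all total is verified.

Enumerate the verified certificates for $\pi$. \emph{Accept} one if none of its
pairs $(p_x,x)$ occurs in a certificate accepted earlier for $\pi$.

\medskip\noindent\emph{Step 2: the accepted certificates have small total weight.}
Index them by $i=1,2,\dots$, and put $W_n:=\sum_{i\le n}2^{-r_i}$. We show by
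induction on $n$ that
\begin{equation}\label{eq:packing}
W_n\le16R/s=2^{-d-\ell(\pi)} .
\end{equation}
This holds for $n=0$. If it holds for $n-1$, then $W_n\le5$. Since
$\sum_{p\in D}2^{-\ell(p)}\le1$, there is a probability measure $\xi$ with
\[
\xi\ge\frac18\Bigl(\sum_{p\in D}2^{-\ell(p)}\bar m_p
+\sum_{i\le n}2^{-r_i}Q_i\Bigr).
\]
This measure is used only in the analysis and need not be estimable.

Fix one of the first $n$ certificates and drop its index. Let
$F':=\{x\in F:\xi(x)<2^RQ(x)\}$. By Ville's inequality, a sequence drawn from $Q$
has a prefix in $F\setminus F'$ with probability at most $2^{-R}$. By (C2) and
$R\ge10$,
\[
\sum_{x\in F\setminus F'}Q(x)\eta_x\le17Rs\,2^{-R}\le s/4 .
\]
So (C1) and (C3) give $\sum_{x\in F'}Q(x)h_x(Q,\bar m_{p_x})\ge3s/4$. Also
$\xi\ge2^{-R-3}Q$, so Lemma~\ref{lem:local} gives
$\sum_xQ(x)h_x(Q,\xi)\le(R+3)\ln2\le R$. By (C1), the measures $Q$,
$\bar m_{p_x}$ and $\xi$ are all positive at $x\in F$. Therefore
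$h_x(Q,\bar m_{p_x})\le2h_x(Q,\xi)+2h_x(\bar m_{p_x},\xi)$, and
\[
\sum_{x\in F'}Q(x)h_x(\bar m_{p_x},\xi)\ge3s/8-R\ge s/4 .
\]
The first inequality of (C1) turns this into
\begin{equation}\label{eq:charge}
\sum_{x\in F'}2^{-\ell(p_x)}\bar m_{p_x}(x)\,h_x(\bar m_{p_x},\xi)
\ge2^{-r}s/8 .
\end{equation}
Every pair $(p,x)$ in this sum satisfies
\begin{equation}\label{eq:posterior}
2^{-\ell(p)-3}\bar m_p(x)\ge2^{-R-4}Q(x)\ge2^{-2R-4}\xi(x).
\end{equation}

Now sum \eqref{eq:charge} over the $n$ certificates. No pair occurs twice. For
each $p$, apply the second bound of Lemma~\ref{lem:local} with
$w=2^{-\ell(p)-3}$ and $\theta=2^{-2R-4}$, as \eqref{eq:posterior} permits. We
obtain
\[
W_ns/8\le\sum_{p\in D}2^{-\ell(p)}(2R+4)\ln2\le2R,
\]
which is \eqref{eq:packing}.

\medskip\noindent\emph{Step 3: accepted pairs are improvable.}
Run the enumerations for all programs $\pi$ in parallel. By \eqref{eq:packing},
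the sum of $2^{-(r-d)}$ over all accepted certificates is at most
$\sum_\pi2^{-\ell(\pi)}\le1$. By (F1), there is a single integer $c_0\ge0$ with
$K(Q)\le r-d+c_0$ for every accepted certificate. Set $c_U:=c_0+1$.

Suppose that $(p,x)$ occurs in an accepted certificate, where $p$ is a shortest
description of an estimable measure $\nu$. The second inequality of (C1) gives
$-\log Q(x)<L_1(\nu;x)-r+1$. Hence $L_1(Q;x)\le L_1(\nu;x)-d+c_U$. As $r\le R$,
the pair $(\nu,x)$ is $(R,d)$-improvable.

\medskip\noindent\emph{Step 4: a large loss yields a certificate.}
Let $\pi$ be a shortest program for the pair $(R,d)$ of the lemma. The threshold
in the lemma is then $16Rs$. Suppose it is exceeded with probability greater than
$1/4$. By monotone convergence, we may assume that $G$ is finite. Put
$v_x:=2^{-K(\nu_x)}\nu_x(x)/P(x)$.

First delete from $G$ all $x$ with $v_x\ge8$. Ville's inequality for the mixture
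$\sum_\nu2^{-K(\nu)}\nu$ shows that such a prefix occurs with $P$-probability at
most $1/8$. So the loss still exceeds $16Rs$ with probability greater than $1/8$.

Next delete every $x$ whose proper prefixes in the current set already have total
loss above $16Rs$, and every $x$ with $h_x(P,\nu_x)=0$. This does not change the
event that the loss exceeds $16Rs$. The loss along every sequence is now at most
$16Rs+2\le17Rs$, and its expectation exceeds $2Rs\ge(R+3)s$.

Each remaining $x$ has $2^{-r}\le v_x<2^{-r+1}$ for one of the $R+3$ integers
$r\in[-2,R]$. For some $r$, the corresponding set $F$ therefore satisfies
\[
\sum_{x\in F}P(x)h_x(P,\nu_x)>s .
\]
Let $p_x$ be a shortest description of $\nu_x$. Choose rationals $\eta_x$ slightly
below $h_x(P,\nu_x)$, so that (C1)--(C3) hold with $P$ in place of $Q$. The
conditions that involve $Q$ are finitely many strict inequalities. They remain
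true for an elementary $Q$ close enough to $P$ on the strings of length
$1+\max_{x\in F}\ell(x)$.

This is a certificate with total descriptions, so it is verified. It is either
accepted or shares a pair with an accepted certificate. In both cases Step~3
shows that some $(\nu_x,x)$ with $x\in G$ is improvable, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an integer $j\ge1$, put
\[
k_j:=K(\mu)+j,\qquad
\kappa_j:=\Bigl(1-\frac1\lambda\Bigr)k_j+\frac C\lambda,\qquad
a_j:=\lambda k_j+C=k_j+\lambda\kappa_j .
\]
Let $d_j:=\lceil\kappa_j\rceil+c_U+12$. If $\lambda>1$, let
$R_j:=\lceil k_j+\kappa_j\rceil+10$. If $\lambda=1$, let $R_j$ be this number
rounded up to a power of two. Define
\[
z_j:=2^{\kappa_j}(3a_j+6)+2^{d_j+K(R_j,d_j)+8}R_j^2,
\qquad y_j:=\sum_{i=1}^j(z_i+2),\qquad y_0:=0 .
\]
We prove by induction that
\begin{equation}\label{eq:tail}
\mu[H>y_j]\le2^{-j}.
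\end{equation}

The case $j=0$ is trivial. For $j\ge1$, let $E:=\{H>y_{j-1}\}$, so that
$\mu(E)\le2^{1-j}$. We may assume $\mu(E)>2^{-j}$. Let $P:=\mu(\cdot\mid E)$. Let
$G$ consist of the strings $x$ with $\mu(x)>0$ whose proper prefixes have total
loss above $y_{j-1}$. Along any sequence, the prefixes outside $G$ contribute at
most $y_{j-1}+2$. It therefore suffices to show that the prefixes in $G$
contribute more than $z_j$ with $P$-probability at most $1/2$.

If $x\in G$, then every sequence extending $x$ lies in $E$. Hence
$P(\cdot\mid x)=\mu(\cdot\mid x)$ and $0<P(x)\le2^j\mu(x)$. The loss at $x$ is
thus $h_x(P,\nu_x)$, and \eqref{eq:admissible} gives
\begin{equation}\label{eq:conditioned}
2^{-\lambda K(\nu_x)}\nu_x(x)\ge2^{-a_j}P(x).
\end{equation}
We split $G$ according to the complexity of the selected model.

\medskip\noindent\emph{Models with $K(\nu_x)\le\kappa_j$.}
By Kraft's inequality, there are at most $2^{\kappa_j}\le2^{a_j}$ such models. By
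\eqref{eq:conditioned}, each is selected in $G$ only where its likelihood ratio
against $P$ is at least $2^{-a_j}$. By Lemma~\ref{lem:tail}, the probability that
any of them contributes more than $3a_j+6$ is at most
\[
2^{a_j}\cdot2^{a_j/2}e^{1-(3a_j+6)/2}\le e^{-2}<1/4 .
\]

\noindent\emph{Models with $K(\nu_x)>\kappa_j$.}
Here \eqref{eq:conditioned} gives
\[
2^{-K(\nu_x)}\nu_x(x)\ge2^{(\lambda-1)\kappa_j-a_j}P(x)
=2^{-k_j-\kappa_j}P(x)\ge2^{-R_j}P(x).
\]
If $(\nu_x,x)$ were $(R_j,d_j)$-improvable by some $Q$, we would have
\begin{align*}
L_\lambda(Q;x)-L_\lambda(\nu_x;x)
&=L_1(Q;x)-L_1(\nu_x;x)+(\lambda-1)\bigl(K(Q)-K(\nu_x)\bigr)\\
&\le-\lambda(d_j-c_U)+(\lambda-1)(R_j-\kappa_j)\\
&\le-\lambda(\kappa_j+12)+(\lambda-1)(k_j+11)<-C .
\end{align*}
The rounding of $R_j$ at $\lambda=1$ does not matter here, since its coefficient
is zero. The inequality contradicts the choice of $\nu_x$. So
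Lemma~\ref{lem:cover} applies, and these strings contribute more than the second
term of $z_j$ with probability at most $1/4$. This proves \eqref{eq:tail}.

\medskip
Integrating \eqref{eq:tail} gives $\E_\mu H\le\sum_{j\ge1}2^{1-j}(z_j+2)$. In all
cases $R_j=O(B+j)$ and $d_j=O(B+j)$.

If $\lambda=1$, then $\kappa_j=C$. Since $R_j$ is a power of two,
$K(R_j,d_j)\le2\log\log R_j+2\log d_j+O(1)$. Thus
\[
z_j=O\bigl(2^C(C+1)^2(B+j)^2\log^2(B+j)\bigr),
\]
and both statements of (i) follow.

If $\lambda>1$, then $K(R_j,d_j)\le2\log R_j+2\log d_j+O(1)$. Thus
\[
2^{-j}z_j=O\bigl(\lambda\,2^{C/\lambda}\,2^{(1-1/\lambda)K(\mu)}\,
2^{-j/\lambda}(B+j)^6\bigr),
\]
and summing over $j$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $\nu\ne\mu$, let $Z_\nu$ be the variable of Lemma~\ref{lem:tail} with
$P=\mu$, $Q=\nu$ and threshold $b_\nu:=2^{-C}(w_\mu/w_\nu)^\lambda$. By
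\eqref{eq:admissible}, $H\le\sum_{\nu\ne\mu}Z_\nu$. Let $V$ be a standard
exponential variable. The lemma gives
$\mu[Z_\nu>z]\le b_\nu^{-1}\Pr[2+2V>z]$ for all $z\ge0$. For $\lambda\ge1$ we
have $\|V\|_\lambda=\Gamma(\lambda+1)^{1/\lambda}\le\lambda$. Therefore
\[
\|Z_\nu\|_\lambda\le b_\nu^{-1/\lambda}(2+2\lambda)
\le4\lambda\,2^{C/\lambda}\,w_\nu/w_\mu .
\]
Minkowski's inequality and $\sum_{\nu\ne\mu}w_\nu\le1-w_\mu$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Build $z\in\{0,1\}^n$ by always appending a bit to which $\rho$ gives
probability at most $1/2$. Let $\mu$ be the point mass on $z0^\infty$. Each of
the first $n$ steps has squared error at least $1/2$.

(ii) Let $\mu$ give probability $m^{-\lambda}$ to $1^\infty$ and the rest to
$0^\infty$, with $w_\mu=1/2$. Add the point masses on $1^i0^\infty$ for
$1\le i\le m$, each with weight $1/(2m)$. The $i$th of them is an exact minimizer
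at the history $1^i$. Selecting it there gives $H\ge2m$ on $1^\infty$. Hence
$\E_\mu H^{\lambda'}\ge m^{\lambda'-\lambda}$, which is unbounded in $m$.
\end{proof}

\section{Full proof of the exponential lower bound}\label{app:lower}

\paragraph{Parameters.}
Fix $\lambda$ and $\gamma$ as in Theorem~\ref{thm:lower}. Choose rationals
$\beta$ and $\sigma$ with
\[
1<\sigma<\lambda,\qquad\beta(1-1/\sigma)>1,\qquad\gamma(1+\beta)<1 .
\]
This is possible because
$1+\frac\lambda{\lambda-1}=\frac{2\lambda-1}{\lambda-1}$. Put
$g:=\lceil\beta\rceil$. Let $c$ be a positive integer, chosen in
Lemma~\ref{lem:forever}.

We run one construction for each program $\pi$ of the prefix machine that prints
an integer $k$. Its parameters are
\[
n:=\lfloor(k-\ell(\pi))/2\rfloor,\qquad q:=2^n,\qquad
u:=\lceil\beta n\rceil,\qquad\Delta:=2^u .
\]
Programs with $q\le2g$ are ignored. For $p\in D$, write $\ell(p)=k-c+j$ and set
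\[
\theta:=2^{-\lceil\lambda\rceil k-u},\qquad
\theta_p:=\begin{cases}2^{\lfloor\sigma j\rfloor-u}&\text{if }j\ge0,\\
\theta&\text{if }j<0.\end{cases}
\]
Then $\theta\le\theta_p\le2^{\lambda j-u}$. In particular,
\begin{equation}\label{eq:rival}
m_p(x)\le\theta_p\quad\Longrightarrow\quad
\lambda\ell(p)-\log m_p(x)\ge\lambda(k-c)+u .
\end{equation}

\paragraph{Curves.}
Since $\Delta\le q^g$, we can computably choose $\Delta$ distinct polynomials over
$\mathbb F_q$ of degree at most $g$ with constant term zero. Add every possible
constant to each of them, and call the resulting graphs in $\mathbb F_q^2$
\emph{curves}. There are $q\Delta$ curves. Each has $q$ points, and any two share
at most $g$ points. The curves fall into $\Delta$ parallel classes, each of which
partitions the plane. So each point lies on $\Delta$ curves.

Each curve $\Gamma$ holds a string $z_\Gamma$, which is only ever extended.
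Initially it is $\pi1$ followed by an $(n+u)$-bit index of $\Gamma$. The strings
of different curves are thus always incomparable.

\paragraph{Rounds.}
We go through the curves in a fixed order, with one round for each. A curve is
\emph{waiting} until its round starts. From then on its string stays fixed. The
construction puts permanent \emph{marks} on pairs $(p,\Gamma')$. Within a round,
some descriptions also have a \emph{target}, which is a waiting curve. All
targets are cleared when a round starts.

In the round of $\Gamma$, the \emph{active set} $A$ consists of the points of
$\Gamma$ that lie on no current target. The round has stages $\tau=1,2,\dots$,
and each stage does the following.
\begin{enumerate}
\item Append $0$ to the string of every waiting curve that meets $A$.
\item Among the first $\tau$ descriptions enumerated in $D$, search for a $p$
with two properties. First, $m_p^\tau(z_\Gamma)>\theta_p$. Second, for every
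waiting curve $\Gamma'$ disjoint from $A$, the string $z_{\Gamma'}$ has an
extension $y_{\Gamma'}$ of length at most $\tau$ with
$\max I_p^\tau(y_{\Gamma'})<\theta$. If there is no such $p$, go to the next
stage. Otherwise the first such $p$ \emph{responds}.
\item For every waiting $\Gamma'$ disjoint from $A$, replace $z_{\Gamma'}$ by
$y_{\Gamma'}$ and mark $(p,\Gamma')$.
\item If $(p,\Gamma')$ is now marked for all waiting curves $\Gamma'$, then
\emph{retire} $p$ and end the round. Otherwise make the first waiting curve not
marked for $p$ its target, replacing any previous target of $p$.
\item If more than $q/(2g)$ descriptions have targets, end the round and call it
\emph{crowded}.
\end{enumerate}
Once $(p,\Gamma')$ is marked, we have $m_p(z_{\Gamma'})<\theta\le\theta_p$
forever. So $p$ cannot respond in the round of $\Gamma'$.

\paragraph{Models.}
For a point $a\in\mathbb F_q^2$, identify its first coordinate with an integer
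$i(a)\in\{0,\dots,q-1\}$. Define a monotone machine $T_a$ as follows. With
probability $i(a)/(2q)$, it prints $\pi0^\infty$. Otherwise it chooses a uniformly
random curve $\Gamma$ through $a$, simulates the construction, and prints
$z_\Gamma$ as this string grows. If the round of $\Gamma$ ever starts, it
continues with $1^{i(a)}0^\infty$.

Let $\phi_a(x)$ be the probability that the output of $T_a$ begins with $x$. We
have $\sum_\pi q^22^{-k}\le\sum_\pi2^{-\ell(\pi)}\le1$. So (F1) gives a constant
$c'$, independent of $\pi$ and $a$, such that
\begin{equation}\label{eq:model-complexity}
K(\phi_a)\le k+c'\qquad\text{whenever $\phi_a$ is a measure.}
\end{equation}

\begin{lemma}[Some round never ends]\label{lem:forever}
If $c$ is large enough, then for all large $k$ the construction for a shortest
program $\pi$ of $k$ has a round that never ends.
\end{lemma}

\begin{proof}
Here $2^{k-K(k)}\le2q^2$ and $k=2n+O(\log n)$. We count the two ways in which a
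round can end.

A retired description never responds again. A description that responds has
$\theta_p<1$, and hence $\ell(p)<k+u/\sigma$. By Kraft's inequality, the number of
retirements is at most
\[
2^{k+u/\sigma}=q^2\Delta^{1/\sigma}n^{O(1)} .
\]
Since $\beta(1-1/\sigma)>1$, this is less than $q\Delta/2$ for large $k$.

To count crowded rounds, we bound the number of rounds in which a given $p$
responds. After responding in the round of $\Gamma$, it is marked on every
waiting curve parallel to $\Gamma$. So it responds in at most $\Delta$ rounds. It
also responds in at most $1/\theta_p$ rounds, because the strings of those rounds
are incomparable and each has $m_p(z_\Gamma)>\theta_p$.

We have $K(k)\le K(k-c+j)+2\log(|j|+c+2)+O(1)$. By (F2), the number of
descriptions of length $k-c+j$ is therefore at most
$c_1q^22^{j-c}(|j|+c+2)^2$, where $c_1$ depends only on the reference machines.
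The number of pairs consisting of a round and a description that responds in it
is thus at most
\[
c_1q^2\Delta\,2^{-c}\Bigl(\sum_{j<0}2^j(|j|+c+2)^2
+2\sum_{j\ge0}2^{-(\sigma-1)j}(j+c+2)^2\Bigr).
\]
Since $\sigma>1$, the bracket is $O(c^2)$. Fix $c$, independently of $k$, so that
the whole expression is at most $q^2\Delta/(4g)$. A crowded round has more than
$q/(2g)$ distinct responders. So at most $q\Delta/2$ rounds are crowded.

In total, fewer than $q\Delta$ rounds end, while there are $q\Delta$ curves.
\end{proof}

\begin{lemma}[Outcome of an infinite round]\label{lem:outcome}
Suppose the round of $\Gamma$ never ends, and put $z:=z_\Gamma$. Then $\phi_a$ is
a measure for at least $q/2$ points $a\in\Gamma$. Moreover,
$L_\lambda(\nu;x)\ge\lambda(k-c)+u$ for every estimable $\nu$ and every $x$
extending $z$.
\end{lemma}

\begin{proof}
At most $q/(2g)$ descriptions respond in this round. When one of them responds
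again, its target is disjoint from $A$ and receives a new mark. There are
finitely many curves, so there are finitely many responses. After the last one,
$A$ is constant. Each target removes at most $g$ points of $\Gamma$, so
$|A|\ge q/2$.

Let $a\in A$. Every curve through $a$ either has started its round, or is waiting
and has its string extended at every later stage. So $T_a$ always prints an
infinite sequence, and $\phi_a$ is a measure.

Now let $p$ be total. The strings of the waiting curves disjoint from $A$ are
eventually constant. Each has an extension $y$ with $m_p(y)<\theta$, obtained by
repeatedly appending the less likely bit. By totality,
$\max I_p^\tau(y)<\theta$ for all large $\tau$. If $m_p(z)>\theta_p$, then $p$
would pass the test in item~2 at all large stages, and there would be another
response. Hence $m_p(x)\le m_p(z)\le\theta_p$ for every $x$ extending $z$. Apply
\eqref{eq:rival} to a shortest description of $\nu$.
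\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each large $k$, take a shortest program $\pi$ of $k$, and let $\Gamma$ and $z$
be as in the two lemmas. Let $\mu$ be the point mass on $z1^\infty$. The string
$z$ can be computed from $\pi$ and the index of $\Gamma$, by running the
construction until that round starts. Hence
\[
K(\mu)\le\ell(\pi)+n+u+O(1)=(1+\beta)n+O(\log n).
\]

Let $a\in\Gamma$ be a point for which $\phi_a$ is a measure, and put
$x_a:=z1^{i(a)}$. Then
\begin{equation}\label{eq:tooth}
\phi_a(x_a)=\Bigl(1-\frac{i(a)}{2q}\Bigr)2^{-u}>2^{-u-1},
\qquad\phi_a(0\mid x_a)=1 .
\end{equation}
By \eqref{eq:model-complexity} and Lemma~\ref{lem:outcome}, the score of $\phi_a$
at $x_a$ is within $C:=\lambda(c+c')+1$ of the minimum.

The histories $x_a$ are distinct, because the points of a curve have distinct
first coordinates. Histories for different $k$ begin with incomparable programs
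$\pi$. So a single selector can choose $\phi_a$ at every $x_a$, for all large $k$,
and an exact minimizer elsewhere. Each such choice has squared error $2$. Thus,
for large $k$,
\[
S_\infty(\mu,\rho)\ge q=2^n\ge2^{\gamma K(\mu)},
\]
since $\gamma(1+\beta)<1$. The measures $\mu$ for different $k$ are distinct.

For exact MDL, keep all these constructions, which refer to the original
machine. Define a new reference machine with two kinds of descriptions. The first
kind is $0^{c+2}p$ for $p\in D$, with the same meaning as $p$. The second is
$1\pi v$, where $v$ encodes a point $a$ in exactly $k-\ell(\pi)$ bits; it
describes $T_a$ and has length $k+1$. This system is enumerable, prefix-free and
additively optimal.

Consider the new scores at $x_a$. By Lemma~\ref{lem:outcome}, total descriptions
of the first kind score at least $\lambda(k+2)+u$. By \eqref{eq:tooth}, $\phi_a$
scores less than $\lambda(k+1)+u+1$, which is smaller. Any other description of
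the second kind that gives $x_a$ positive probability has the same $\pi$ and a
point $a'\in\Gamma$ with $i(a')>i(a)$. It has the same length and a strictly
smaller likelihood. So $\phi_a$ is the unique minimizer at $x_a$. The complexity
of $\mu$ has increased by at most $c+2$, and the same lower bound follows for
every exact selector.
\end{proof}

\end{document}
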